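# The Point of No Return in Recommender Systems with Dual Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the user-creator feature dynamics of Lin et al., each recommendation moves both the user and the creator, and randomized recommendation eventually polarizes the system. We ask which outcomes a platform can produce on purpose, and when it loses that power. We prove an exact criterion for small update rates, with $m$ users and $n$ creators in dimension $d$, where $m>n\ge d+4$. Call a state settled if every creator has an audience aligned with or opposed to it. From a settled state, the platform can approach *every* other settled state if and only if the creators span the feature space and their signed graph is connected and unbalanced. The platform has the same power from almost every state in which two users agree about one creator and disagree about another. Hence one undecided user can suffice to reverse arbitrarily tight polarization of everyone else. We also prove a version for fixed update rates and large audiences.

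## 1 Introduction

A content platform changes the people it connects. Users drift toward what they enjoy, and creators adapt to their audiences. Lin et al. [1] modeled this *dual influence* and proved that the population collapses into at most two opposite camps when all recommendation probabilities are bounded below.

That theorem leaves open how much of the outcome is the platform's choice. Can it select the issue that divides the camps, and who joins each one? Can it restore diversity that has nearly vanished?

Dual influence makes such control look unlikely. The platform cannot produce content, and it must show something to every user at every step. Each recommendation draws the lines spanned by two feature vectors toward each other. An unusual creator could pull users in a new direction, but is pulled toward those users in return. Diversity therefore appears to be used up whenever it is used.

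**Our contributions.** First, we show that diversity can be regenerated, and determine exactly when (Section 3). A settled state has three evident obstructions to control: a missing dimension, a split into orthogonal groups, and structural balance. There are no others. In their absence, the platform can place each creator anywhere and make each user a follower or an opponent of a prescribed creator.

Second, we show that a condition on four agents gives the same power from almost every initial state: two users agree about one creator and disagree about another.

Third, we treat fixed update rates and recommenders with uniform traffic (Section 4). A recommender satisfying the hypotheses of the polarization theorem can dictate both the axis of polarization and the two camps.

### 1.1 Related Work

**Geometric opinion dynamics.** Biased assimilation on the sphere was introduced in [2] and developed in [3]. Alidou et al. [4, 5] prove polarization under random pairwise influence. Two of our obstructions are essentially their *separable* and *strictly convex* configurations. Our contribution is the converse: these obstructions and a missing dimension are the only barriers to control.

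**Steering preferences.** Dean and Morgenstern [6] steer a user with a fixed catalog, and the influencer in [2] chooses its own message vectors. In both settings the source of influence is unaffected by its use. Schüepp et al. [7] design recommenders that reduce clustering in another model with adaptive creators.

The closest results on controlling only the interactions are those of Nugent, Gomes and Wolfram [8] and Duteil and Piccoli [9]. Their targets are confined to the initial convex hull of the opinions. Chen, Belabbas and Başar [10] reach general formations, but allow interaction weights of either sign. Summers and Shames [11] select the final factions by directly changing an agent's relationships. We reach arbitrary configurations of creators without control over the sign of any interaction.

**Techniques.** We borrow two classical ideas. A positive equilibrium stress makes one-sided constraints act as two-sided ones [13], and changes of shape can produce rotations [14]. The main new step is a construction that increases the dimension of the controlled configuration (Lemma B.3).

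## 2 Model: Controlled User-Creator Feature Dynamics

A state $Z$ consists of users $u_1,\dots,u_m$ and creators $v_1,\dots,v_n$ in $\mathbb S^{d-1}$, where $d\ge2$. The distance between two states is the largest Euclidean distance between corresponding vectors.

At each step the platform picks an *assignment* $\tau:[m]\to[n]$. The *audience* of creator $i$ is $J_i=\tau^{-1}(i)$. With $\mathcal P(x)=x/\|x\|$, the simultaneous updates of [1] are

$$u_j\leftarrow\mathcal P\big(u_j+\eta_u f(v_{\tau(j)},u_j)\,v_{\tau(j)}\big),\qquad v_i\leftarrow\mathcal P\Big(v_i+\frac{\eta_c}{|J_i|}\sum_{j\in J_i}\operatorname{sign}\langle u_j,v_i\rangle\,u_j\Big).$$

A creator with no audience stays in place.

**Impact function and rates.** We take
$$f(v,u)=\operatorname{sign}\langle u,v\rangle\cdot\phi(|\langle u,v\rangle|),$$
where $\phi:[0,1]\to[L_f,1]$ is Lipschitz and $L_f>0$. We write $\eta_u=\eta<1/2$ and $\eta_c=\kappa\eta$, with $0<\kappa\le L_f/2$ fixed. These are the rate conditions of the polarization theorem [1, Theorem 3.3].

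**Targets.** A state is *settled* if $u_j=\pm v_{\tau(j)}$ for all $j$, for some surjective assignment $\tau$. Repeating $\tau$ holds such a state fixed. The creators of a settled state may lie anywhere, so settled states range from exact polarization to maximal creator diversity.

## 3 The Point of No Return

The *signed graph* of a tuple of unit vectors joins each non-orthogonal pair by an edge carrying the sign of their inner product. The tuple is *balanced* if negating some vectors makes all inner products nonnegative. By Harary's theorem [12], this holds exactly when no cycle has a negative product of signs.

**Definition 3.1.** A tuple or state is *flexible* if its vectors span $\mathbb R^d$, its signed graph is connected, and it is not balanced.

A state $Z$ is *steerable* if, for every settled $Z'$ and every $R>0$, there are $T,\eta_0>0$ with the following property. For each $\eta\le\eta_0$, some sequence of at most $T/\eta$ assignments takes $Z$ to within $R$ of $Z'$.

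A settled state is flexible exactly when its tuple of creators is.

**Proposition 3.2.** *At any update rates, the non-flexible states form a closed set that no assignment can leave.*

*Proof.* Each of the three ways to fail is a closed condition. Updates never enlarge the span. If the agents form two orthogonal groups, each group remains in its own span. If all inner products are nonnegative after sign changes, the updated vectors lie in the cone generated by the old ones, so their inner products remain nonnegative. ∎

Our main result says that nothing else limits the platform.

**Theorem 3.3.** *Let $m>n\ge d+4$. A settled state is steerable if and only if it is flexible.*

The bound on $n$ is optimal up to an additive constant, since no settled state with $n<d$ is flexible.

Say that a state has a *split pair* if, for some users $j,j'$ and creators $i,i'$,
$$\langle u_j,v_i\rangle\langle u_{j'},v_i\rangle>0>\langle u_j,v_{i'}\rangle\langle u_{j'},v_{i'}\rangle .$$

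**Theorem 3.4.** *Let $m>n\ge d+4$. Almost every state that has a split pair is steerable.*

The proofs treat a creator and its audience as one vector $x_i$. Suppose the lines of $x_a$ and $x_b$ make an angle $\theta<\pi/2$. A *$(\delta_a,\delta_b)$-turn* rotates these two vectors in their common plane, by angles $\delta_a$ and $\delta_b$, so that their lines approach each other. The other vectors do not move. The turn is *even* if $\delta_a=\delta_b\le\theta/2$.

Call a relation $\to$ on $(\mathbb S^{d-1})^n$ *admissible* if it has the following properties.

- **(P1)** It is reflexive and transitive, and each set $\{y:x\to y\}$ is closed.
- **(P2)** It contains all even turns.
- **(P3)** For all $a\ne b$ and $\delta>0$, there are $\theta\in(0,\pi/2)$ and distinct $\delta_a,\delta_b\in[0,\min\{\delta,\theta/2\})$ such that it contains every $(\delta_a,\delta_b)$-turn of the pair $a,b$ from angle $\theta$.

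Property (P3) cannot be dropped: for $d=2$, even turns conserve the sum of the polar angles.

**Lemma 3.5.** *Let $n\ge d+4$ and let $\to$ be admissible. If $x$ is flexible, then $x\to y$ for every $y\in(\mathbb S^{d-1})^n$.*

The proof (Appendix B) is an induction on dimension. A negative cycle yields three coplanar vectors at obtuse angles, and turns among these are reversible. We then use two more vectors to build a similar configuration in one more dimension. Their reactions on the existing configuration cancel in the new direction.

Write $Z\leadsto Z'$ if $Z'$ can be approached from $Z$ in the continuous-time limit of the dynamics, defined in Appendix A. The next lemma is proved in Appendix C.

**Lemma 3.6.** *Fix a surjective $\tau$ and signs $\epsilon_j$. Identify a tuple $x$ with the settled state $v_i=x_i$, $u_j=\epsilon_jx_{\tau(j)}$. Then $\leadsto$ is an admissible relation on these tuples.*

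*Proof of Theorem 3.3.* Flexible settled states exist, so necessity follows from Proposition 3.2.

Conversely, let $Z$ be settled and flexible. By Lemmas 3.5 and 3.6, we can move the creators anywhere while keeping $(\tau,\epsilon)$ fixed. In particular, for any $a\ne b$ and either sign, we can reach a flexible tuple with $x_b=\pm x_a$. There, a user of $a$ can be relabeled as a user of $b$ without changing the state. Thus we can transfer a user from an audience of size at least two to any other audience, choosing that user's new sign.

These transfers connect all pairs $(\tau,\epsilon)$. They can produce any positive audience sizes. Since $m>n$, some audience always has a spare user. By lending that user temporarily where needed, we can exchange any two users, or send a user away and bring them back with the opposite sign.

We first obtain the target's $(\tau,\epsilon)$ and then move the creators to their targets. Hence $Z\leadsto Z'$ for every settled $Z'$. Lemma A.1 converts this into steerability. ∎

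Theorem 3.4 is proved in Appendix D by leading the state to a flexible settled one.

## 4 Discussions on Real-World Designs

**(1) Fixed rates and large audiences.** Many users can take the place of small steps.

**Theorem 4.1.** *Fix $\eta<1/2$, $n\ge d+4$ and $R>0$. Divide $m=Kn$ users into groups $J_1,\dots,J_n$ of size $K$, and draw all initial vectors independently and uniformly. For all large $K$, the following holds with probability at least $1-2(3/4)^{\lfloor n/3\rfloor}$. For every $y\in(\mathbb S^{d-1})^n$, some sequence of assignments brings each creator $i$ within $R$ of $y_i$ and each user in $J_i$ within $R$ of $\pm y_i$.*

**(2) Uniform traffic.** A small amount of random exposure still lets the platform decide how the system polarizes.

**Proposition 4.2.** *Let $m>n\ge d+4$. Start from any flexible settled state, or from almost any state with a split pair. Fix a unit vector $c$, a division of all agents into two camps, and $R\in(0,1/2]$. There are $p_0,c_0>0$ such that, for all small $\eta$, some recommender with all recommendation probabilities at least $p_0$ achieves the following with probability at least $1-e^{-c_0/\eta}$. After $O(1/\eta)$ steps, one camp stays within $R$ of $c$ and the other within $R$ of $-c$ forever.*

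Both results are proved in Appendix E.

**(3) Reversing polarization.** Suppose all agents except one user lie within $R$ of $\pm c$. A user almost orthogonal to $c$ can like one creator of a camp and dislike another. This gives a nonempty open set of states with a split pair, however small $R$ is. By Theorem 3.4, almost all of them can be steered to any settled state.

Our criterion also identifies the radius at which polarization becomes irreversible. The two caps of radius $R$ about $\pm c$ are absorbing for $R\le\sqrt{2-\sqrt2}$, which corresponds to $45^\circ$, by the cone argument of Proposition 3.2. For $\sqrt{2-\sqrt2}<R\le1$, they contain a flexible settled state: put one creator at $c$, two slightly more than $45^\circ$ away on opposite sides, and the rest generically near $c$. For small rates this state can leave the caps. The range $R\le1$ in [1, Proposition 3.2] should therefore read $R\le\sqrt{2-\sqrt2}$. The polarization theorem of [1] needs only small $R$, so this correction does not affect it.

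## 5 Conclusion

Under dual influence, a platform starting from a settled state has complete control until it loses a dimension, connectivity, or its last negative cycle. None of these losses can be repaired.

Our constructions assume that the platform knows the state, and we give no explicit bounds on $T$, $\eta_0$ or $K$. We also leave open unsettled targets, and unsettled flexible initial states that have no split pair.

## A Useful Lemmas

An assignment $\tau$ defines the flow
$$\dot u_j=f(v_{\tau(j)},u_j)\big(v_{\tau(j)}-\langle u_j,v_{\tau(j)}\rangle u_j\big),\qquad \dot v_i=\frac{\kappa}{|J_i|}\sum_{j\in J_i}\operatorname{sign}\langle u_j,v_i\rangle\big(u_j-\langle u_j,v_i\rangle v_i\big).$$
Its vector field is locally Lipschitz wherever no recommended pair is orthogonal.

A *plan* is a finite list of assignments with durations. It is *valid* from $Z$ if no pair is orthogonal during a closed time interval in which it is recommended. We write $Z\leadsto Z'$ if $Z'$ lies in the closure of the endpoints of valid plans from $Z$. A valid plan remains valid from nearby states, and its endpoint varies continuously. Hence $\leadsto$ is transitive.

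We use three elementary facts. The reflection and cone arguments also appear in [1].

- **Symmetry.** The dynamics commute with negating any one vector, and with applying an orthogonal map to all vectors.
- **Cone property.** A group that interacts only internally and has pairwise nonnegative inner products stays in the convex cone it generates.
- **Mixing.** On a compact time interval, a trajectory of a nonnegative combination of locally Lipschitz fields, with locally Lipschitz coefficients, is a uniform limit of trajectories that switch among those fields. This is the usual convergence of Euler splitting.

**Lemma A.1 (Discretization).** *Suppose $Z\leadsto Z'$ and $R>0$. There are $T,\xi,\eta_0>0$ such that, for $\eta\le\eta_0$, some sequence of at most $T/\eta$ assignments takes $Z$ within $R$ of $Z'$. This remains true if at most $\xi/\eta$ of those assignments are changed arbitrarily.*

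*Proof.* Take a valid plan ending within $R/2$ of $Z'$. Replace each duration $t$ by $\lfloor t/\eta\rfloor$ steps. In a compact neighborhood of each segment of the trajectory, an unchanged step is an Euler step with error $O(\eta^2)$. A changed step has error $O(\eta)$. Gronwall's inequality bounds the total error by $O(\eta+\xi)$, which also keeps the discrete trajectory inside those neighborhoods. ∎

**Lemma A.2 (Settling).** *Show one creator permanently to a fixed audience, none of whom is initially orthogonal to it. The flow is valid for all time. The creator converges to a vector $x$ that depends continuously on the initial vectors, and each user converges to $\pm x$. If the initial vectors are independent and uniform, then $x$ is uniform.*

*Proof.* By symmetry, assume all user-creator angles are acute, and let $\theta$ be the largest. A user at angle $\theta$ moves toward the creator with speed at least $L_f\sin\theta$. The creator's speed is at most $\kappa\sin\theta$. So the upper right derivative of $\theta$ is at most $-\frac12L_f\sin\theta$. All speeds are at most $\sin\theta$, which gives uniform exponential convergence and hence continuity of the limit. The last claim follows from orthogonal symmetry. ∎

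## B Proof of Lemma 3.5

The hypotheses are invariant under negating coordinates, so we change signs freely. Put $s_{ab}=\langle x_a,x_b\rangle$ and let $F_{ab}$ be its gradient on the product of spheres:
$$\dot x_a=x_b-s_{ab}x_a,\qquad \dot x_b=x_a-s_{ab}x_b .$$
The flow of $\operatorname{sign}(s_{ab})F_{ab}$ performs even turns. Call a field $\sum\omega_{ab}F_{ab}$ *legal* where every pair in the sum has $s_{ab}\ne0$ and $\omega_{ab}s_{ab}\ge0$. By mixing, (P1) and (P2), the relation $\to$ contains the flows of legal fields.

### B.1 Frames

Let $W$ be a subspace of dimension $k\ge2$. A *frame* in $W$ consists of $k+1$ of our vectors, say $x_0,\dots,x_k\in W$, whose pairwise inner products are negative after sign changes.

Every nonzero linear relation among these vectors has coefficients of one strict sign. If both signs occurred, the positive and negative parts would be equal vectors with negative inner product. A zero coefficient is then excluded by taking the inner product with the corresponding vector. Consequently, any $k$ of the vectors form a basis of $W$, and there is a relation $\sum_a\lambda_ax_a=0$ with all $\lambda_a>0$, unique up to scale.

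**Lemma B.1.** *A frame in $W$ can be moved to any frame in the same connected component of the space of frames in $W$, leaving all other vectors unchanged. In particular, it can be rotated by any element of $SO(W)$.*

*Proof.* The relation $\sum_a\lambda_ax_a=0$ gives
$$\sum_{a<b}\lambda_a\lambda_bF_{ab}=0 .$$
Each $-F_{ab}$ is legal, and this identity expresses $+F_{ab}$ as a legal field too.

*Case $k\ge3$.* The Chow–Rashevskii theorem [15] states that if smooth fields and their iterated brackets span every tangent space of a connected manifold, then their forward and backward flows connect any two points. We check this condition.

For a tangent vector $\zeta$, put $\mu(\zeta)=\sum_ax_a\wedge\zeta_a\in\Lambda^2W$. A tangent vector orthogonal to all $F_{ab}$ preserves all inner products to first order. Since the frame spans $W$, it is an infinitesimal rotation. Thus the $F_{ab}$ span the orthogonal complement of the infinitesimal rotations, which is $\ker\mu$.

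For distinct $a,b,c$, Cartan's formula gives
$$\mu([F_{ab},F_{ac}])=-2\,(x_b-s_{ab}x_a)\wedge(x_c-s_{ac}x_a).$$
For fixed $a$, these bivectors span $\Lambda^2(W\cap x_a^\perp)$. A bivector orthogonal to that space has the form $x_a\wedge w$. No nonzero bivector has this form for three independent vectors $x_a$. So the images of the brackets span $\Lambda^2W$, as required.

*Case $k=2$.* Use polar angles $t_0,t_1,t_2$. A component is specified by a cyclic order, with all three gaps in $(\pi/2,\pi)$. The field $F_{ab}$ is a nonvanishing multiple of $\partial_{t_a}-\partial_{t_b}$. We can therefore choose the gaps freely while keeping $t_0+t_1+t_2$ fixed.

Given $\delta>0$, take $\theta,\delta_a,\delta_b$ from (P3). Set the gap between $a$ and $b$ to $\pi-\theta$, and the other two gaps to $(\pi+\theta)/2$. The turn in (P3) keeps all gaps in $(\pi/2,\pi)$. It changes the sum of the angles by a fixed nonzero amount of size less than $\delta$. Repetition gives a $\delta$-dense set of sums modulo $6\pi$. Since $\delta$ is arbitrary, (P1) finishes the proof. ∎

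Every frame has a *slack* $\rho>0$: moving $x_0$ within $W$ by an angle at most $\rho$ keeps the frame in its component. Rotated copies have the same slack.

**Lemma B.2.** *Given a frame in $W$, any other vector $y\in W$ can be moved to any unit vector of $W$, with everything else restored.*

*Proof.* Rotate the frame so that $x_0$ lies $45^\circ$ ahead of $y$ along the desired great circle. An even turn advances $y$ by any angle up to $\min\{\rho,\pi/8\}$. Restore the frame by Lemma B.1 and repeat. ∎

### B.2 Base Case: A Frame in a Plane

Let $x$ be flexible. Sufficiently small turns preserve its span and the signs of its existing edges.

Suppose $a,b,c$ is a path in the graph and $s_{ac}=0$. A small even turn of $a,b$ makes $s_{ac}\ne0$. Since the graph is connected, repetition makes it complete. It is still unbalanced, so it has a negative triangle. After relabeling and sign changes, $s_{12},s_{13},s_{23}<0$.

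Next suppose that $x_5,\dots,x_n$ span a proper subspace $E$. Since $n-4\ge d$, one of them, say $x_b$, is in the span of the others. Some $x_a$ with $a\le4$ lies outside $E$. A small even turn of $a,b$ increases $\dim E$. We may therefore assume that $x_5,\dots,x_n$ contain a basis of pairwise non-orthogonal vectors. Call this basis the *reserve*.

Now follow the gradient of $\log|s_{12}s_{13}s_{23}s_{14}|$. This is the legal field $\sum F_{ab}/s_{ab}$, summed over the four pairs. Its trajectory stays in a compact superlevel set, so it has a critical limit point. At that point, the equation at $x_4$ gives $x_4=\pm x_1$. The equation at $x_2$ shows that $x_1,x_2,x_3$ are linearly dependent.

We have reached a frame in a plane $W$, together with an extra vector in $W$, which we call the *helper*. The reserve did not move during this flow.

### B.3 Inductive Step: Gaining a Dimension

**Lemma B.3.** *Suppose we have a frame in $W$, a helper $y'\in W$, and a vector $y\notin W\cup W^\perp$. Moving only these vectors, we can reach a frame in $W'=W+\mathbb Ry$ together with a helper in $W'$.*

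*Proof.* Let $\nu\in W'$ be the unit normal to $W$ with $\langle y,\nu\rangle>0$. Choose a plane $P\subseteq W$ containing the projection of $y$ onto $W$. We will use coordinates $w,w'\in P$ defined by
$$y=\mathcal P(w+\nu),\qquad y'=\mathcal P(w'+\nu).$$

Suppose the frame vector $x_0$ lies in $P$ and
$$\langle x_0,w\rangle>0>\langle x_0,w'\rangle. \tag{1}$$
Then the field $\sqrt{1+\|w\|^2}\,F_{x_0y}-\sqrt{1+\|w'\|^2}\,F_{x_0y'}$ is legal. The two $\nu$-components acting on $x_0$ cancel, and its equations are
$$\dot w=(1+\|w\|^2)x_0,\qquad \dot w'=-(1+\|w'\|^2)x_0,\qquad \dot x_0=(w-w')-\langle w-w',x_0\rangle x_0. \tag{2}$$
In particular, $x_0$ stays in $P$.

Call a configuration a *hinge of offset $h\ge0$* if the frame is a rotated copy of the original one and
$$w=he+rx_0,\qquad w'=he-r'x_0,\qquad r,r'>0,\qquad rr'<1+h^2, \tag{3}$$
where $e,x_0$ is an orthonormal basis of $P$.

In a hinge, the vectors $x_0,-y,y'$ form a second frame, in the plane spanned by $x_0$ and $he+\nu$. The pairs $(r,r')$ allowed by (3) form a connected set. Applying Lemma B.1 to the second frame, we can therefore choose $(r,r')$ freely, with $h$, $e$ and the first frame unchanged.

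*Step (1): Reach a hinge.* By Lemma B.2, place $y'$ in $P$ at $45^\circ$ from the projection of $y$. Turn $y,y'$ evenly until they almost coincide. Their coordinates are then distinct points on a line that misses the origin, both close to the coordinate $c\ne0$ of their midpoint. They are linearly independent, so we can rotate the frame to satisfy (1).

Follow (2) for a fixed short time. Condition (1) persists while $\|w-w'\|<2$, because
$$\frac{d}{dt}\langle x_0,w\rangle\ge1+\|w\|^2-\|w-w'\|\,\|w\|>0,$$
and similarly $\langle x_0,w'\rangle$ decreases.

Now let the starting values of $w,w'$ tend to $c$, along a subsequence on which the frame rotations converge. In the limit, $x_0\perp c$. The limiting solution of (2) has constant $x_0$, with
$$w=c+rx_0,\qquad w'=c-rx_0,\qquad \dot r=1+\|c\|^2+r^2,\qquad r(0)=0.$$
Choose the fixed time so that $0<r<1$ at its end. By (P1), we reach a hinge of offset $h_0=\|c\|$.

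*Step (2): Reduce the offset to zero.* Fix $\varepsilon\in(0,\pi/2)$ with $h_0\tan\varepsilon<1/2$. In a hinge of offset $h\le h_0$, set $r=1/2$ and $r'=1$. Then rotate the first frame so that $x_0$ is replaced by $x_0\cos\varepsilon-e\sin\varepsilon$. Condition (1) holds, so we may follow (2).

Let $h(t)$ be the signed distance from the origin to the line through $w,w'$. Initially, the foot of the perpendicular is $\frac23w+\frac13w'$. Therefore
$$\dot h(0)=\Big\langle e,\tfrac23\dot w+\tfrac13\dot w'\Big\rangle=-\sin\varepsilon\Big[\tfrac23\big(\tfrac54+h^2\big)-\tfrac13(2+h^2)\Big]=-\frac{1+2h^2}{6}\sin\varepsilon .$$

By compactness of $[0,h_0]$, there is a time $t_0>0$, independent of the starting offset, during which all of the following hold:

- condition (1) persists, and $\dot h\le-\frac1{12}\sin\varepsilon$;
- $x_0$ moves by less than the slack;
- the foot stays strictly between $w$ and $w'$, and $1+\langle w,w'\rangle>0$.

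Stop at time $t_0$, or earlier if $h$ reaches zero. By Lemma B.1, restore the first frame to a rotated copy with $x_0=\mathcal P(w-w')$. The last item above gives (3), so we again have a hinge. Its offset is zero or has decreased by at least $\frac{t_0}{12}\sin\varepsilon$. Finitely many rounds give offset zero.

*Step (3): Form the larger frame.* At offset zero, choose $r=r'=1/\sqrt3$. Then
$$y=\tfrac12x_0+\tfrac{\sqrt3}2\nu,\qquad -y'=\tfrac12x_0-\tfrac{\sqrt3}2\nu .$$
These two vectors have inner product $-1/2$. For $1\le a\le k$, each has inner product $\frac12\langle x_0,x_a\rangle<0$ with $x_a$. So $y,-y',x_1,\dots,x_k$ is a frame in $W'$, and $x_0$ is the new helper. ∎

We apply Lemma B.3 repeatedly, taking $y$ from the reserve. When $\dim W=k<d$, there are $d-k+2$ unused reserve vectors, and together with $W$ they span $\mathbb R^d$. Hence they do not all lie in $W$. They are independent, so they do not all lie in $W^\perp$. Since no two are orthogonal, one lies in neither subspace. The induction thus continues until we have a frame in $\mathbb R^d$, which we call a *full frame*.

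### B.4 Reaching the Target

**Targets containing a full frame.** For a full frame, the Gram matrix of the vectors $\lambda_ax_a$ is the Laplacian of a complete graph with positive weights. Interpolate linearly to equal weights. The normalized columns of the square roots of these matrices lie in $\mathbf 1^\perp\cong\mathbb R^d$ and give a path of frames ending at a regular simplex.

Any two regular simplices differ, as unordered sets, by a rotation. So Lemma B.1 moves our frame onto the target's frame, up to the order and signs of the vectors occupying its vertices.

By Lemma B.2, a vector outside the frame can be placed at any vertex, with either sign, and take over from the current occupant. We install the correct occupants one at a time. If the desired vector occupies an unfinished vertex, we first relieve it with an outside vector. Finally, Lemma B.2 places all remaining vectors.

**Arbitrary targets.** By (P1), it suffices to treat a dense set of targets $z$. Assume $z_1,\dots,z_d$ are independent. Let $\mathcal B$ be the set of $d$-tuples from which finitely many even turns lead to $(z_1,\dots,z_d)$.

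Undoing a turn, from line angle $\theta$ to $\theta'\in(\theta,\pi/2)$, multiplies the absolute determinant by $\sin\theta'/\sin\theta>1$. This operation is continuous. So a maximizer of the absolute determinant on $\overline{\mathcal B}$ must be an orthonormal basis $e_1,\dots,e_d$.

Perturb $z_{d+1}$ slightly, and change signs, so that $\langle z_{d+1},e_a\rangle<0$ for all $a$. Starting from $(e_1,\dots,e_d,z_{d+1})$, follow $G=\sum_{a\le d}F_{a,d+1}$. For distinct $a,b\le d$,
$$\dot s_{ab}(0)=\langle z_{d+1},e_a\rangle+\langle z_{d+1},e_b\rangle<0 .$$
After a short time, these $d+1$ vectors form a full frame. The same is true if we replace $(e_1,\dots,e_d)$ by a sufficiently close point of $\mathcal B$.

The reverse field $-G$ is legal along this trajectory. Hence some tuple containing a full frame leads to $z$, and we have already shown that this tuple is reachable. This proves Lemma 3.5. ∎

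## C Proof of Lemma 3.6

Property (P1) follows from the definition and transitivity of $\leadsto$. By symmetry, assume that all $\epsilon_j=1$ and that $x_a,x_b$ make an angle $\theta\in(0,\pi/2)$. All other audiences keep their creators and remain fixed. The moving vectors stay on the arc between $x_a$ and $x_b$, and the users of each original audience move together.

**(P2).** Exchange the audiences of $a$ and $b$ for a short time $t$. Then restore them and let them settle. A creator's motion depends on its audience's common position and not on its size. So reflection in the bisector exchanges the two groups, and the result is an even turn. By the cone property, the size of this turn is positive and $O(t)$.

Given $\delta^*\le\theta/2$, the attainable turn sizes in $[0,\delta^*]$ form a closed set. Its maximum must be $\delta^*$, since otherwise we could add another small turn.

**(P3).** Show creator $b$ to both audiences for time $t$. Then restore the audiences and let them settle. Put $\chi=|J_a|/(|J_a|+|J_b|)<1$.

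Before settling, creator $a$ has not moved and the users of $b$ have moved by $O(t^2)$. Up to $O(t^2)$, the users of $a$ have moved by $\phi(\cos\theta)\,t\sin\theta$, and creator $b$ by $\kappa\chi\,t\sin\theta$.

When a small gap closes, the creator covers the fraction $\kappa/(\kappa+\phi(1))+o(1)$ of it. Therefore
$$\delta_a=\frac{\kappa\,\phi(\cos\theta)}{\kappa+\phi(1)}\,t\sin\theta+o(t),\qquad \delta_b=\frac{\kappa\,\chi\,\phi(1)}{\kappa+\phi(1)}\,t\sin\theta+o(t).$$
Choose $\theta$ so small that $\phi(\cos\theta)>\chi\phi(1)$, and then take $t$ small. ∎

## D Proof of Theorem 3.4

Consider users $1,2$ and creators $1,2$ on their own. Let $M$ be the assignment showing creator $j$ to user $j$, and let $S$ show creator $2$ to both users.

**Lemma D.1.** *Suppose the angles $\alpha=\angle(v_1,u_1)$, $\beta=\angle(u_1,v_2)$ and $\gamma=\angle(v_2,u_2)$ are acute. Some plan with rational durations keeps them acute and ends with all three below $\pi/8$.*

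*Proof.* Put $A(\theta)=\phi(\cos\theta)\sin\theta$, $B(\theta)=\kappa\sin\theta$ and $D=\frac12(B(\beta)-B(\gamma))$. Whenever an angle is positive, its derivative has the following upper bound.

| | $\dot\alpha$ | $\dot\beta$ | $\dot\gamma$ |
|---|---|---|---|
| $M$ | $-A(\alpha)-B(\alpha)$ | $A(\alpha)+B(\gamma)$ | $-A(\gamma)-B(\gamma)$ |
| $S$ | $A(\beta)$ | $-A(\beta)-D$ | $-A(\gamma)+D$ |

Choose $\varepsilon\in(0,1]$ so that $\Psi=\max\{\alpha,\beta,(1+\varepsilon)\gamma\}$ is initially below $\pi/2$. Minimize $\Psi$ over the closure of the states reached by plans that use only $M,S$ and keep $\Psi<\pi/2$. Suppose the minimum is positive, and consider a minimizer.

If $\beta<\Psi$, then $M$ decreases $\Psi$. If $\beta=\Psi$, then $D>0$, and we use the mixed field $M+rS$ with
$$r=\frac{A(\alpha)+B(\gamma)+D}{A(\beta)}.$$
It decreases every term attaining the maximum:

- We have $\dot\beta\le-(1+r)D<0$.
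- If $\alpha=\Psi$, then $\dot\alpha\le-B(\beta)+B(\gamma)+D=-D<0$.
- If $(1+\varepsilon)\gamma=\Psi$, then $\sin\beta\le2\sin\gamma$. Hence $D\le\frac\kappa2\sin\gamma<A(\gamma)$, and $\dot\gamma<0$.

By mixing and continuity, some reachable state lies below the minimum, a contradiction. So the minimum is zero. All required inequalities are strict, so the durations can be made rational. ∎

*Proof of Theorem 3.4.* Call $Z$ *universal* if $Z\leadsto Z'$ for every settled $Z'$. Universal states are steerable by Lemma A.1, and the proof of Theorem 3.3 shows that flexible settled states are universal.

The universal states form an open set. Indeed, every state near a flexible settled state settles to another such state, and a plan entering this neighborhood also works from nearby initial states. We may therefore apply Fubini's theorem to this set.

Let the split pair involve users $1,2$ and creators $1,2$. Call these four vectors the *block*. With $\sigma_{ji}=\operatorname{sign}\langle u_j,v_i\rangle$, we have
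$$\sigma_{11}\sigma_{12}=-\sigma_{21}\sigma_{22}.$$
Let $x_1,x_2$ be the limits of the two creators when a block settles under $M$, and put $H=\langle x_1,x_2\rangle$. By Lemma A.2, $H$ is a continuous function of the block wherever $M$ is valid, and its zero set is null.

Apply Lemma D.1 after sign changes. At the end, the four adjusted vectors are pairwise acute. By the cone property, $H$ then has sign $\sigma_{11}\sigma_{12}$. Exchanging the indices $1$ and $2$ gives a second plan, at whose end $H$ has sign $\sigma_{21}\sigma_{22}$. Joining the two trajectories at their common starting point gives a curve of reachable blocks on which $H$ is defined and takes both signs.

There are countably many plans with rational durations, and each acts by a locally bi-Lipschitz map where it is valid. So, for almost every initial block, $H\ne0$ at every rational time on this curve. The closures of $\{H>0\}$ and $\{H<0\}$ then cover the time interval. By connectedness they meet, at some time $t_*$. Let $x_1^*,x_2^*$ be the settling limits at $t_*$.

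Meanwhile, give the remaining users a fixed surjective assignment to creators $3,\dots,n$. Under the uniform measure, their limits $x_3,\dots,x_n$ are independent and uniform, and independent of the block. Almost surely they span $\mathbb R^d$, are pairwise non-orthogonal, and satisfy $\langle x_3,x_1^*\rangle\langle x_3,x_2^*\rangle\ne0$.

Near $t_*$, the product $\langle x_3,x_1\rangle\langle x_3,x_2\rangle$ has constant sign, while $H$ takes both signs. Stop at a time where the triangle $x_1,x_2,x_3$ is negative, and let all audiences settle. The resulting settled state is flexible, so the initial state is universal. ∎

## E Missing Proofs from Section 4

### E.1 Proof of Theorem 4.1

We use the following result from [1, Lemmas D.5 and F.1], which holds under our rate conditions. Suppose one creator is shown to the same $K$ users at every step, and initially $\langle u_j,v\rangle>0$ for all $j$. Then these inner products stay positive, and
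$$\sum_j\|u_j^t-v^t\|^2\le2K\,e^{-3\eta L_ft/8}. \tag{4}$$
The step lengths are thus uniformly summable for each $K$, so the conclusions of Lemma A.2 hold in discrete time as well.

Say that a state can be *approached* if it is in the closure of the states reached without ever recommending an orthogonal pair. This notion is transitive by continuity. Below, settled states have audiences $J_1,\dots,J_n$.

Write $x\to y$ if, for every neighborhood $V$ of $y$, there are a neighborhood $U$ of $x$ and a number $K_0$ with the following property. For all $K\ge K_0$, from every settled state with creators in $U$ we can approach one with creators in $V$. This relation satisfies (P1). For the other two properties, normalize signs as in Appendix C.

**(P2).** Exchange one user of $a$ with one user of $b$ for one step. Then restore them and let both audiences settle. By symmetry the result is an even turn, whose size $\delta_K(\theta)$ is continuous in $\theta$. After two steps, every member of each group is strictly displaced toward the other group. So $\delta_K(\theta)>0$ by the cone property.

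The largest displacement among a creator and its $K-1$ unexchanged users grows by $O(1/K)$ per step. By (4), after $O(\log K)$ steps its whole audience is within $1/K$ of it. The cone property now gives $\delta_K(\theta)=O(\log K/K)$, uniformly in $\theta$.

For fixed $K$, the function $\delta_K$ is bounded below by a positive constant on each compact subset of $(0,\pi/2)$. Repetition therefore realizes any even turn of size less than $\theta/2$ with error $O(\log K/K)$, also from nearby tuples. The size $\theta/2$ follows from (P1).

**(P3).** Show creator $b$ to both audiences for one step, then restore them and let them settle. The outcome is continuous in the tuple and independent of $K$. Put
$$p=\frac{\eta\phi(1)}{1+\eta\phi(1)},\qquad q=\frac{\kappa\eta}{1+\kappa\eta}.$$
As $\theta\to0$, the first step moves the users of $a$ by $(p+o(1))\theta$ and creator $b$ by $(q/2+o(1))\theta$. In each settling step, the users and their creator cover fractions $p+o(1)$ and $q+o(1)$ of their gap. Since $p+q<1$, we obtain
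$$\delta_a=\Big(\frac{pq}{p+q}+o(1)\Big)\theta,\qquad \delta_b=\Big(\frac{pq}{2(p+q)}+o(1)\Big)\theta .$$
For small $\theta$, these are distinct and less than $\theta/2$.

Lemma 3.5 now applies. By taking a finite net of targets, we see that each flexible tuple has an open neighborhood from which the theorem's conclusion holds for all $K$ beyond some threshold. Let $G_K$ be the union of these neighborhoods whose threshold is at most $K$. The sets $G_K$ are open and increasing, and they cover all flexible tuples.

From the random initial state, first let each group $J_i$ settle with creator $i$. For every $K$, the limits are independent and uniform. Almost surely they span $\mathbb R^d$ and have a complete signed graph.

If two of their lines make an angle $\theta\in[0,\pi/2]$, a third vector completes a negative triangle with probability $\theta/\pi$. The density of $\theta$ is proportional to the nondecreasing function $\sin^{d-2}\theta$, so $\mathbb E\theta\ge\pi/4$. Considering disjoint triples, the tuple is flexible with probability at least $1-(3/4)^{\lfloor n/3\rfloor}$. Hence $\Pr(G_K)\ge1-2(3/4)^{\lfloor n/3\rfloor}$ for all large $K$. ∎

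### E.2 Proof of Proposition 4.2

The initial state is universal, by the proofs of Theorems 3.3 and 3.4. The state with one camp at $c$ and the other at $-c$ is settled. Take $T$, $\xi$ and the sequence of assignments given by Lemma A.1 for this target.

At each step, independently give each user a uniformly random creator with probability $np_0$, and the planned creator otherwise. Choose $p_0\le1/n$ with $mnp_0T\le\xi/2$. The expected number of changed steps is at most $\xi/(2\eta)$. By the Chernoff bound, this number exceeds $\xi/\eta$ with probability at most $e^{-\xi/(6\eta)}$.

Outside that event, both camps end within $R$ of their poles. From then on, recommend uniformly. After negating one camp, all vectors lie in a convex cap whose points have pairwise positive inner products. The cone property keeps them there forever. ∎
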